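# Optimal Fitting of Sigmoid Superpositions: Hardness, and a Quasi-Polynomial Algorithm for Bounded Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best fit of a sum of $n$ sigmoids of one variable to $m$ arbitrary samples. If the amplitudes are bounded by $A$, an $n$-term sum with error within $\varepsilon$ of the global optimum can be computed in time $N^{O(B^2)}$. Here $N$ is the length of the input and $B=O(\log(mnA/\varepsilon))$. Under the exponential time hypothesis, the exponent cannot be lowered to $o(B^2/\log^3B)$, and no algorithm is polynomial in $N$ and $1/\varepsilon$, even for data that can be fitted exactly. With no bound on any parameter, best uniform approximation of a continuous piecewise linear function is NP-hard.

## 1 Introduction

A signal $g(t)$ observed on an interval $[0,T]$ is often modelled by shifted and rescaled copies of one base function,
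$$F(t)=\sum_{i=1}^n c_i f(a_it+b_i).\tag{1}$$
The usual choice is the sigmoid $\sigma(z)=1/(1+e^{-z})$. Such sums approximate every continuous function [2], and rates of convergence in $n$ are known [3]. These theorems do not say how to find the best parameters for a given $n$.

Tyukin, van Leeuwen and Prokhorov [1] identified the lack of an algorithm guaranteed to reach the optimum as the chief obstacle to using (1). They rewrote the sum as the output of a system of logistic differential equations. Their adaptive rule brings the tracking error below a set tolerance when $g$ is itself such an output and the initial conditions are known. It has no bound on its running time, and it is not shown to find the best fit to an arbitrary signal.

The other guarantees known to us each give something up. Gradient and Gauss–Newton methods converge from a sufficiently close starting point [5]. Greedy methods reach a small excess error only by adding terms [3, 4]. Exhaustive search keeps $n$ terms but takes time exponential in $n$. The same trade-off occurs for univariate Gaussian mixtures, where one either spends time exponential in the number of components [6] or returns extra components [7].

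The known negative results, on the other hand, need several inputs. Training sigmoid networks is NP-hard when the input dimension grows [8, 9]. Training ReLU and threshold networks is NP-hard with two inputs [10]. With one input, threshold units can be fitted by dynamic programming, because the sum is piecewise constant. That argument fails for sigmoids, since many wide terms can vary over the same samples.

We determine the cost of the one-input problem with bounded amplitudes, up to lower-order factors in the exponent. If $B$ is the number of bits of accuracy required, the global optimum can be approached in time $N^{O(B^2)}$ with no extra terms. The exponential time hypothesis rules out the exponent $o(B^2/\log^3 B)$. We also show that the uniform approximation problem that opens [1] is NP-hard when all parameters are unrestricted. To our knowledge, this is the first global algorithm for (1) that keeps $n$ terms without being exponential in $n$, and these are the first NP-hardness results for sigmoids with one input.

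The upper and lower bounds come from the same count. Seen from a distance, a sum of any number of sigmoids is an analytic function, and about $B^2$ bits describe it at each length scale. The algorithm enumerates these descriptions. In doing so it combines the local expansions of the fast multipole method [11] with dynamic programming across cuts of low rank, as in [12]. The lower bound shows that almost $B^2$ bits can be stored in wide sigmoids and then read and tested by narrow ones.

Section 2 states the problem. Section 3 gives the algorithm and Section 4 the lower bounds. Section 5 discusses consequences and limitations, Section 6 gives two examples, and Section 7 concludes. The proofs are in the Appendix.

## 2 Problem Formulation

The input consists of samples $(t_j,y_j)$ with $t_1<\dots<t_m$ and $m\ge2$, an integer $n\ge1$, a bound $A\ge1$, and a tolerance $0<\varepsilon\le1$. All numbers are rational and written in binary. Let $N$ be the total length of the input, and put
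$$B=\lceil\log_2(4mnA/\varepsilon)\rceil .$$
The error $E(F)$ is the mean absolute value, the root mean square, or the maximum absolute value of the residuals $F(t_j)-y_j$. The results hold for each choice.

A superposition (1) is *admissible* if it has at most $n$ terms and every $|c_i|\le A$. The slopes $a_i$ and shifts $b_i$ are arbitrary real numbers. The *fitting problem* is to find an admissible $F$ such that
$$E(F)\le \inf\{E(\tilde F):\tilde F\text{ admissible}\}+\varepsilon .\tag{2}$$
We call $-b/a$ the *centre* of a term and $1/|a|$ its *width*.

The algorithm needs only the following properties of the base function.

**Assumption 1.** The function $f$ is real on $\mathbb R$ and computable in polynomial time. It is bounded and holomorphic on
$$\Omega=\{z:|\operatorname{Im}z|<\max(1,|\operatorname{Re}z|/\sqrt3)\},$$
and it approaches finite limits at $\pm\infty$ with error $O(e^{-|x|})$.

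The sigmoid satisfies this with $|\sigma|\le2$. Indeed, $\operatorname{Re}e^{-z}>0$ when $|\operatorname{Im}z|<1$, and $|1+e^{-z}|\ge1-1/e$ when $|\operatorname{Re}z|\ge1$. The Gaussian density and its distribution function also qualify.

Two questions arise. Can (2) be achieved without searching over all $3n$ parameters? If so, can it be achieved in polynomial time?

## 3 Fitting Algorithm

Put $\kappa=c\,\varepsilon/(mn)$, where $c>0$ is a small constant depending only on $f$. We first make the set of terms finite.

**Lemma 1.** *One can list $2^{O(B)}$ terms with rational parameters, $a\ne0$ and $|c|\le A$, such that every term with $|c|\le A$ is within $O(\kappa/n)$ of a listed one at all samples.*

The listed terms are called *atoms*. Their values at the samples are stored with error at most $\kappa/(2n)$, and the algorithm works with these stored vectors.

Next we arrange the samples in a binary tree. The root holds all of them. A block $I_v$ with more than one sample is split at a largest gap between consecutive abscissas. For a node $v$ other than the root, let $\gamma_v$ be the gap at which its parent was split. Let the *cell* $C_v$ be the open $\gamma_v/2$-neighbourhood of the convex hull of $I_v$.

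The splitting gaps do not increase down the tree. Therefore the cells are nested, sibling cells are disjoint, and
$$|C_v|\le m\gamma_v,\qquad \operatorname{dist}(t_j,\partial C_v)\ge\gamma_v/2\quad\text{for all }j.\tag{3}$$

An atom *belongs* to $v$ if its centre lies in $C_v$ and its width is at most $|C_v|$. Every atom belongs to the root. The nodes to which an atom belongs form a path, and the lowest of them *owns* it.

We consider two kinds of sums of at most $n$ atoms. A *partial solution* at $v$ uses only atoms that belong to $v$. A *context* at $v$ uses no atom that belongs to a child of $v$.

**Lemma 2.** *There is $Q=(mB)^{O(B^2)}$ such that the following hold at every node $v$, with distances in the maximum norm.*

*(a) One can list a set $\mathcal H_v$ of at most $Q$ vectors on $I_v$ such that every context is within $\kappa$ of one of them on $I_v$.*

*(b) The restrictions of the partial solutions to the samples outside $I_v$ are covered by $Q$ balls of radius $\kappa$.*

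This lemma lets us *prune* any list of partial solutions at $v$. Go through the list once. Put each member into a group whose first member has the same number of terms and is within $2\kappa$ of it outside $I_v$. If there is no such group, start a new one. Then, for each group and each $\bar h\in\mathcal H_v$, keep one member $x$ that minimizes the error of $x+\bar h$ on $I_v$.

The algorithm visits the nodes, children before parents, and does the following at $v$.

1. At a leaf, start with the list containing only the empty sum. Otherwise form all sums with at most $n$ terms of one member of each child's list, and prune.
2. Repeat $n$ times: add to the list every sum with at most $n$ terms of a member and one atom owned by $v$, and prune.

It returns a member of the root's list with the smallest error.

**Theorem 1.** *Under Assumption 1, this deterministic algorithm solves the fitting problem in time $(mB)^{O(B^2)}N^{O(1)}$, which is $N^{O(B^2)}$.*

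**Remark 1.** If $n$, $A$ and $1/\varepsilon$ are polynomial in $N$, the running time is $2^{O(\log^3N)}$. Searching through all sums of atoms would take time $2^{O(nB)}N^{O(1)}$.

**Remark 2.** The constraints $a_i>0$ and $c_i\ge0$ can be imposed by discarding atoms. To impose $\sum c_i=1$ as well, use an amplitude step that divides 1, round the amplitudes so that their sum is preserved, and require the members of a group to have equal total amplitude. The bound on the running time is unchanged.

## 4 Lower Bounds

From now on $f=\sigma$. The construction starts from a relation between three equally spaced values of a logistic curve and its two asymptotes. It is the classical three-point rule of population studies [14], with the lower asymptote left free.

**Lemma 3.** *Let $U<y_1<y_2<y_3<V$ and $h>0$. There is a function $U+(V-U)\sigma(at+b)$ with values $y_1,y_2,y_3$ at $\tau-h,\tau,\tau+h$ if and only if*
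$$\frac1{U-y_2}+\frac1{V-y_2}=\frac1{y_1-y_2}+\frac1{y_3-y_2}.\tag{4}$$
*That function is then unique.*

Thus three close samples, fitted by one term, turn the level $U$ on their left into a prescribed function $V$ of it on their right. The level between such triples is never sampled, so it can serve as the register of a machine. Two terms of very different widths allow this machine to make a binary choice. A group of wide terms supplies its memory.

**Theorem 2.** *Let $A=1000$. Given a 3-CNF formula with at most $K^2$ variables and at most $K^2$ clauses, one can construct in time $K^{O(1)}$ a set of $m=O(K^4)$ samples, an integer $n=O(K^4)$, and a number $\delta=2^{-\Theta(K\log K)}$ with these properties.*

*(i) If the formula is satisfiable, an admissible superposition with positive slopes and amplitudes passes exactly through all samples.*

*(ii) Otherwise every admissible superposition misses some sample by more than $\delta$.*

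We use the exponential time hypothesis (ETH) in the following equivalent form [13]: for some $c>0$, satisfiability of 3-CNF formulas with at most $s$ variables and $s$ clauses cannot be decided in time $O(2^{cs})$.

**Corollary 1.** *Deciding whether an admissible superposition interpolates given samples is NP-hard. Under ETH, the fitting problem cannot be solved in time $N^{o(B^2/\log^3B)}$, nor in time polynomial in $N$, $n$, $A$ and $1/\varepsilon$. This remains true when an exact admissible fit is promised to exist.*

The bound on the amplitudes is not the source of NP-hardness.

**Theorem 3.** *Given a continuous piecewise linear function $g$ on $[0,T]$ with rational vertices, an integer $n$, and a rational $\varepsilon_0$, it is NP-hard to decide whether some sum of $n$ sigmoids with arbitrary real parameters satisfies $|g(t)-F(t)|\le\varepsilon_0$ on $[0,T]$.*

## 5 Discussion

Theorem 1 also applies to the integral criterion used for comparison in the examples of [1].

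**Corollary 2.** *Let the absolute value and total variation of $g$ on $[0,T]$ be at most $V_0\ge1$, and suppose that $g$ can be evaluated. An admissible sum of sigmoids whose root mean square error over $[0,T]$ is within $\varepsilon$ of the infimum can be found in time $2^{O(\log^3(2nAV_0/\varepsilon))}$.*

With the Gaussian distribution function as base function, we obtain a learner for mixtures that uses no extra components and is not exponential in their number. Unlike [6, 7], the following statement assumes that the samples come from a mixture exactly.

**Corollary 3.** *From $O(k^2/\varepsilon^2)$ independent samples of any mixture of $k$ Gaussians on the line, one can compute a mixture of at most $k$ Gaussians that is within total variation distance $\varepsilon$ of it with probability at least $0.9$. The computation takes $2^{O(\log^3(2k/\varepsilon))}$ arithmetic operations.*

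Three limitations should be kept in mind. First, the algorithm needs the bound $A$. Without it we prove only hardness. Second, the hard samples are tightly clustered, and we prove no lower bound for equally spaced samples. Third, the two bounds nearly match in their dependence on $B$, but we do not know whether the factor $\log N$ in the exponent of $2^{O(B^2\log N)}$ is necessary.

## 6 Examples

### 6.1 Example 1

Take the samples $(-1,2)$, $(0,3)$, $(1,9/2)$. Their ordinates form a geometric progression, and (4) reduces to $UV=9$. Both
$$1+8\,\sigma\!\left(t\ln\tfrac73-\ln3\right)\qquad\text{and}\qquad \tfrac32+\tfrac92\,\sigma(t\ln4-\ln2)$$
pass through them. The first carries the level $1$ to $9$, and the second carries $3/2$ to $6$.

### 6.2 Example 2

A sigmoid that starts at level $-w<-1$ and passes through $(-1,-1)$, $(0,0)$, $(1,1)$ equals $w\tanh(\alpha t)$ with $\tanh\alpha=1/w$. Its value at $t=2$ is $2w^2/(1+w^2)$.

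Now add three very close samples with ordinates $3,4,5$ around $t=2$. A second, narrow term fits them by reflecting that value about 4. As their spacing tends to zero, the final level tends to $8+q(w)$, where
$$q(w)=w-\frac{4w^2}{1+w^2}.\tag{5}$$
The values $w=2$ and $w=(2+\sqrt{19})/5$ both give the final level $34/5$. Read from right to left, these six samples therefore offer a binary choice.

## 7 Conclusion

For bounded amplitudes, a sigmoid superposition can be fitted to within any tolerance of the global optimum in quasi-polynomial time, without additional terms. Under ETH, polynomial time is impossible, even on data that the model reproduces exactly. This obstacle does not depend on how the model is parameterized. It remains open whether equally spaced samples make the problem easier, and what can be computed when the amplitudes are unbounded.

## 8 Appendix

### Lemma 1 proof

Put $\kappa'=\kappa/(nA)$ and $Z=\lceil\ln(1/\kappa')\rceil+1$. By Cauchy's estimate, $f$ is Lipschitz on $\mathbb R$. Round $c$ towards zero to a multiple of $\kappa/n$. A zero slope can be perturbed, and negative slopes are treated symmetrically, so let $z(t)=at+b$ with $a>0$.

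Suppose that at least two samples have $|z|\le Z$. Round $z$ to a multiple of $\kappa'$ at the first and last of them, downwards at the first and upwards at the last. Take the affine function with these two values. Between the two samples, $z$ changes by at most $\kappa'$. At all other samples $|z|>Z$, and $z$ moves away from zero.

Otherwise take the sample where $|z|$ is least. Clip the value of $z$ there to $[-Z,Z]$, round it, and use the slope $3Z/\min_j(t_{j+1}-t_j)$. At every other sample the old and new arguments have the same sign and modulus at least $Z$.

In both cases the values of $f$ change by $O(\kappa')$, and there are $2^{O(B)}$ possible results. ∎

### Lemma 2 proof

It is enough to approximate the exact sums within $\kappa/2$. Suppose that a function is holomorphic and $O(nA)$ on the disc of radius $d/2$ about a real point $t$. On $[t-d/4,t+d/4]$ it is then within $\kappa/2$ of a member of an explicit list of $2^{O(B^2)}$ polynomials. To obtain that member, truncate the Taylor series in $2(s-t)/d$ at degree $O(B)$ and round the coefficients to multiples of $\kappa/8$.

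(a) At a leaf, a grid of scalar values suffices. Otherwise let $w$ be a child of $v$. For $t$ in the convex hull of $I_w$, let $d$ be its distance to $\partial C_w$.

The argument of any atom not belonging to $w$ maps the disc of radius $d/2$ about $t$ into $\Omega$. If the atom's centre is outside $C_w$, the disc lies in a sector of half-angle $\pi/6$ at that centre. If its width exceeds $|C_w|$, the imaginary part of the argument is less than 1 in modulus.

By (3), $d$ lies between $\gamma_w/2$ and $m\gamma_w$. Hence $O(\log m)$ of the above intervals cover $I_w$. Choosing one polynomial on each interval, for both children, gives $m^{O(B^2)}$ vectors.

(b) There is nothing to prove at the root. At any other node, the centres of all the atoms lie in $C_v$. The sector argument therefore applies at points outside $C_v$, with $d$ the distance to $C_v$. Samples outside $I_v$ have $d\ge\gamma_v/2$. When $d$ exceeds a suitable multiple of $B|C_v|$, the sum is within $\kappa/4$ of a constant on each side of $C_v$. The remaining samples are covered by $O(\log(mB))$ intervals. ∎

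### Theorem 1 proof

First members of different groups with the same number of terms are more than $2\kappa$ apart outside $I_v$. By Lemma 2(b) there are at most $(n+1)Q$ groups, so a pruned list has at most $(n+1)Q^2$ members. This gives the running time, since $n\le2^B$ and $m,B=O(N)$.

Suppose that pruning discards $x$, and let $h$ be any context at $v$. Choose $\bar h\in\mathcal H_v$ within $\kappa$ of $h$ on $I_v$. Let $x'$ be the member kept for $\bar h$ in the group of $x$. Let $\tilde h$ equal $\bar h$ on $I_v$ and $h$ elsewhere. On $I_v$ the error of $x'+\tilde h$ is at most that of $x+\tilde h$. Outside $I_v$ the two vectors differ by at most $4\kappa$. Therefore
$$E(x'+h)\le E(x'+\tilde h)+\kappa\le E(x+\tilde h)+5\kappa\le E(x+h)+6\kappa.\tag{6}$$

By Lemma 1, some sum of at most $n$ atoms has error within $O(\kappa)$ of the infimum. We modify this sum as the algorithm runs, so that its part in each maximal completed subtree is a member of that subtree's list.

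At $v$, join the parts from the two children. Then absorb the original atoms owned by $v$, one in each round. The rest of the sum is always a context at $v$. Whenever the current part is discarded, replace it as in (6), which preserves the number of terms.

There are at most $2m(n+1)$ prunings. The root's list thus contains a sum with error within $O(mn\kappa)$ of the infimum. This proves (2) when $c$ is small enough. ∎

### Lemma 3 proof

The function exists exactly when the three numbers $\ln\frac{y_k-U}{V-y_k}$ form an arithmetic progression. They then determine $a$ and $b$. After a translation making $y_2=0$, this condition reads
$$(1-y_1/U)(1-y_3/U)=(1-y_1/V)(1-y_3/V).$$
Expanding and dividing by $y_1y_3(1/U-1/V)$ gives (4). ∎

### Theorem 2 proof

We may assume that $K$ is large. Put
$$D=8K,\qquad \xi=K^{-4K},\qquad\eta=K^{-7K},\qquad\delta=K^{-30K}.$$
The geometry depends on a further parameter $\zeta\le\delta$. Here we take $\zeta=\delta$, and Theorem 3 will use a smaller value. The proof has six steps.

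#### Step 1: Arithmetic tests

A *test* consists of an affine function $\ell$ on $\mathbb R^K$ and integers $\beta_1,\dots,\beta_J$. Its *defect* at $x$ is the least value of $|\ell(x)\pm\beta_1\pm\dots\pm\beta_J|$.

**Lemma 4.** *The formula yields at most $2K^2$ tests, with $J=O(K)$ and integer coefficients of size $2^{O(K)}$, such that:*

- *if the formula is satisfiable, all defects vanish at some integer point of $[0,2^K)^K$;*
- *if all defects are at most 1 at some real point, the formula is satisfiable;*
- *$\ell$ is odd at integer points, and $\beta_j$ is even for $j<J$.*

*Proof.* Consider an equation $\ell_0(x)=\sum_j f_j\alpha_j$ with integer coefficients and unknown $f_j\in\{0,1\}$. Give it the test with $\ell=8\ell_0-4\sum\alpha_j+1$, with $\beta_j=4\alpha_j$, and with one last entry $\beta_J=1$. If the equation is solvable, the defect is zero. If the defect is at most 1, the equation can be satisfied to within $3/8$.

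Identify the Boolean variables with the binary digits of $K$ integers of $K$ digits each. Put $\Gamma=2^{3K}$. For each $k$, use the equation
$$\Gamma x_k=\sum_{0\le p<K}f_p\Gamma2^p.$$
It places $x_k$ within $3/(8\Gamma)$ of an integer $X_k\in[0,2^K)$.

For a clause whose variables lie in the integers numbered $k_1,k_2,k_3$, use
$$x_{k_1}+2^Kx_{k_2}+2^{2K}x_{k_3}=\sum_{0\le p<3K}2^pf_p+\Gamma\,(L(f)-1-f'-f'').$$
Here $f',f''\in\{0,1\}$, and the affine function $L(f)$ counts the true literals according to the three relevant digits $f_p$.

If this equation holds within $3/8$, then after $x$ is replaced by $X$ it holds with error less than 1, and hence exactly. Reduction modulo $\Gamma$ shows that the $f_p$ are the true digits, and then $L(f)\ge1$. Conversely, a satisfying assignment solves all the equations. ∎

The recursion
$$r_0=\ell(x),\qquad r_j=\pm r_{j-1}+\beta_j\tag{7}$$
has the defect as the least possible value of $|r_J|$. At an integer point, $r_0,\dots,r_{J-1}$ are odd and therefore nonzero.

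#### Step 2: Gates

A *site* of spacing $h$ is a triple of samples at $\tau-h,\tau,\tau+h$. A *gate* has one or two sites and occupies a *slot*, an interval of length $\zeta^2$. Its main site is centred in the slot and has spacing $h=\zeta^4$.

Ordinates are given relative to a rational *baseline*, which we may change between gates. The *register* $u$ is the value of $F$ minus the baseline. The input and output of a gate are the values of $u$ at the two ends of its slot.

| Gate | Ordinates | Requirement | Output |
|---|---|---|---|
| Reflection, $0<\theta\le1$ | $\theta,\ 2,\ 4-\theta$ | $u<\theta$ | $4-u$ |
| Inversion, $3\le y\le60$ | $2y/3,\ y,\ 3y/2$ | $0<u<2y/3$ | $y^2/u$ |
| Fold | $-1,0,1$, then $3,4,5$ on a site of spacing $\zeta^8$ centred at $\tau+2h$ | $u=-w<-1$ | $8+q(w)$ |

The table refers to the *ideal model*. In it, $F$ on a slot is a constant plus one term for each site, and these terms equal their limits at the ends of the slot. In a fold, the narrow term is constant on the main site, and the wide term is constant during the transition of the narrow one. The entries follow from Lemma 3 and Example 2.

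The entries are stable. Suppose that the ordinates are perturbed by $O(\delta)$ and the amplitudes are at most $K^{O(1)}$. The upper bounds on $u$ then hold up to $O(\delta)$. Multiplying (4) by $(U-y_2)(V-y_2)$ gives $U+V=4$ for a reflection and $UV=y^2$ for an inversion, up to $K^{O(1)}\delta$. In the second case $|V|\le K^{O(1)}$ forces $|U|\ge K^{-O(1)}$.

In a fold, both sites are treated like reflections, and the wide curve has at $\tau+2h$ the value
$$\frac{VP+UP'}{P+P'},\qquad P=(y_3-U)^2(V-y_2)\ge1,\quad P'=(V-y_3)^2(y_2-U)\ge0.$$
So every output in the table is correct up to $K^{O(1)}\delta$.

The map $(t,y)\mapsto(-t,-y)$ preserves increasing logistic curves. If a sequence of gates takes $u$ to $u'$, its *mirror image* therefore takes $-u'$ to $-u$. We build the following operations.

*Addition of a constant.* Shift the baseline.

*Negation.* Apply a reflection with $\theta=1$ and subtract 4.

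*Check that $|u|<\theta$.* Apply a reflection with parameter $\theta$ and subtract 4, twice. This leaves $u$ unchanged.

*Multiplication.* Add 1, invert with parameter 3, invert with parameter $y\in[30,60]$, and subtract $y^2/9$. This multiplies $u$ by $y^2/9$. For $|u|\le1/2$ the requirements hold and the amplitudes are below 600. The mirror image for $y=45$ divides by 225. Together they multiply by any $\alpha\in[2/3,3/2]$, if $y$ is a rational within $\delta$ of $45\sqrt\alpha$. A general $\alpha\ne0$ is split into a sign and $O(1+|\log|\alpha||)$ such factors, all on the same side of 1. The requirements hold whenever the input and output have modulus at most $1/4$.

*Flip.* The function $q$ in (5) has $q''>0$ on $[0.9,\infty)$, with $q'(1)<0<q'(2)$. Let $w_*$ be its minimum point there, and let $\bar w$ be a rational within $\delta$ of $w_*$. A fold between two baseline shifts takes $u$ to $q(\bar w-u)-q(\bar w)$. Follow it by a negation and then by its own mirror image. The output $u'$ satisfies $\bar w+u'\ge0.9$ and
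$$|q(\bar w+u')-q(\bar w-u)|\le K^{O(1)}\delta .$$
If $u$ is small, convexity places $\bar w+u'$ near $w_*$. There we can write $q-q(w_*)=\psi^2$, with $\psi$ smooth and $\psi'(w_*)>0$. Hence
$$u'=\pm u+O\!\left(u^2+K^{O(1)}\sqrt\delta\right).\tag{8}$$

The next lemma justifies the ideal model.

**Lemma 5.** *Let $n$ and all amplitudes be at most $K^{O(1)}$. Say that a term serves a site if it changes by at least $1/n$ across it. Then no term serves two sites, and outside the slot of its site a serving term is within $\zeta^2$ of its limit on that side.*

*If $F$ is the sum of one serving term for each site and a function $H$ with $|H'|\le K^{O(1)}$ on the slots, then the ideal model describes $F$ up to $K^{O(1)}\zeta^2$.*

*Proof.* Let $c\sigma(at+b)$ serve a site of spacing $h$. Then $\sigma(at+b)$ changes across the site by at least some $\vartheta=K^{-O(1)}$. It follows that $|a|\ge2\vartheta/h$, and that $|at+b|\le\ln(1/\vartheta)$ somewhere on the site. At distance $d$ from the site, both $\sigma'(at+b)$ and the distance of $\sigma(at+b)$ from its limit are at most $e^{-|a|d}/\vartheta$.

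So the term is within $\zeta^2$ of its limits when $d\ge h/\zeta$, and its derivative is at most $K^{O(1)}/h$ when $d\ge h/2$. Of any two sites, one lies outside the $h/\zeta$-neighbourhood of the other, where $h$ is the spacing of that other site. Thus no term serves both. Finally, the wide term of a fold changes by at most $K^{O(1)}\zeta^3$ on the $\zeta^7$-neighbourhood of the narrow site. ∎

#### Step 3: Memory

Put $K'=K+3$ and $z_k=k/K^2$ for $0\le k\le K$. Let
$$H_0(t)=A(1-K^{-2})\sum_{i=1}^{K'}\frac{e^t}{e^t+iK^{-3}}.$$
This is a sum of $K'$ sigmoids with centres in $(-K,-1)$, and
$$H_0(-1)-H_0(-K)=K'A-O(1/K).\tag{9}$$

Let $H$ be any sum of $K'$ terms with centres in $(-K,-1)$ and amplitudes of modulus at most $A$. Each term is bounded by $2A$ on every disc of radius $1/2$ centred in $[0,1]$. By Cauchy's estimate, both $H$ and $G=H-H_0$ satisfy a bound of the form
$$|G^{(j)}|\le4K'A\,j!\,2^j\quad\text{on }[0,1].\tag{10}$$
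The *content* of $H$ is the vector $x$ with $x_k=(G(z_k)-G(0))/\eta$ for $1\le k\le K$.

To write a content, we change only the amplitudes of $H_0$. The values of $G$ at the $K'$ points $-K,-1,z_0,\dots,z_K$ depend on these changes through the Cauchy matrix $(e^{t}+iK^{-3})^{-1}$, with each row multiplied by its $e^t$. The numbers $e^t$ are $K^{-2}$-separated, and the numbers $iK^{-3}$ are $K^{-3}$-separated. The product formula for the inverse of a Cauchy matrix therefore bounds the entries of the inverse by $K^{5K}2^{O(K)}$. Consequently:

(W) Any values of $G$ of modulus at most $2^{K+1}\eta$ at these $K'$ points are attained by amplitude changes of total size at most $K^{-K}$. The amplitudes stay in $(0,A)$, and $|G|\le K^{-K}$ on $\mathbb R$.

To read a content, we use *nodes* at the multiples of $\omega=1/(2K^3D)$ in $[0,1/K]$.

**Lemma 6.** *For each test and any consecutive nodes $s_0<\dots<s_D$, one can compute rationals $\mu_1,\dots,\mu_D$ with $1\le|\mu_i|\le K^{24K}$ and $|\mu_i/\mu_j|\le2^{D+1}$ such that, uniformly over all $G$ satisfying (10),*
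$$\sum_{i=1}^D\mu_i\,\Delta_i=\ell(x)-\ell(0)+o(1),\qquad \Delta_i=G(s_i)-G(s_{i-1}).$$

*Proof.* In the expression for $\ell(x)-\ell(0)$, replace $G$ by its interpolation polynomial at $s_0,\dots,s_D$. By (10), the error is at most $2^{O(K)}\eta^{-1}(2/K)^{D+1}=o(1)$.

On $[0,1/K]$ the Lagrange basis polynomials are bounded by
$$W=\frac{(2/(K\omega))^D}{D!},\qquad 1\le W\le(4eK^2)^D.$$
The new expression vanishes for constant $G$. It can therefore be written as $\sum\mu_i^0\Delta_i$, where $|\mu_i^0|\le W'$ for a rational $W'=2^{O(K)}W/\eta\ge1$.

To keep the weights away from zero, put
$$\mu_i=\mu_i^0+2W'(-1)^i\binom{D-1}{i-1}.$$
Then $W'\le|\mu_i|\le2^{D+1}W'\le K^{24K}$. The added sum is $\pm2W'$ times the $D$-th finite difference of $G$. By (10) its modulus is at most
$$8W'K'A\,D!\,(2\omega)^D=2^{O(K)}\eta^{-1}(4/K)^D=o(1).\qquad∎$$

#### Step 4: The samples

The first three samples are at $t=-K,-1,0$, with rational ordinates within $\delta$ of $H_0$. The ordinate at 0 is the initial baseline.

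Each test receives $D+1$ consecutive nodes $s_0,\dots,s_D$. The first test begins at 0, and the last node of each test is the first node of the next. The gates executed at a node occupy consecutive slots starting at that node. The program for a test is as follows.

1. Between $s_{i-1}$ and $s_i$, raise the baseline by a rational within $\delta$ of $H_0(s_i)-H_0(s_{i-1})$. At $s_i$, for $1\le i<D$, multiply by $\mu_i/\mu_{i+1}$.
2. At $s_D$, multiply by $\xi\mu_D$, add $\xi\ell(0)$, and check that $|u|<K^{-3K}$.
3. Still at $s_D$, for $j=1,\dots,J$, flip and add $\xi\beta_j$.
4. Check that $|u|<\xi/2$, and multiply by $\delta$.

Each test uses $O(K^2)$ sites. Let $n$ be the total number of sites plus $K'$. Then $m,n=O(K^4)$, and the construction takes time $K^{O(1)}$.

#### Step 5: A close fit gives a satisfying assignment

Let an admissible $F$ fit every sample within $\delta$. Pad it with zero terms so that it has exactly $n$ terms. It rises by more than 1 across each site, so each site is served by some term. Choose one for each site. By Lemma 5 the chosen terms are distinct.

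Let $H$ be the sum of the other $K'$ terms. By (9) and Lemma 5,
$$H(-1)-H(-K)\ge K'A-1.$$
Each of its terms rises by at most $A$ on $[-K,-1]$, so each rises by at least $A-1>A/2$. Every centre therefore lies in $(-K,-1)$. Hence (10) holds, $H$ has a content $x$, and Lemma 5 applies to $F$.

Each gate now acts as in Step 2, with error $K^{O(1)}\delta$. Between consecutive nodes the register gains $\Delta_i$, with an error of the same order. Each test starts with $|u|\le K^{O(1)}\delta$, because of the sample at 0 or item 4 of the preceding test. Apart from these errors, the register on arrival at $s_i$ is
$$\mu_i^{-1}\sum_{j\le i}\mu_j\Delta_j.\tag{11}$$

The multipliers telescope. By the end of item 2, any one error has thus been amplified by at most $\max(1,\xi\max_i|\mu_i|)\le K^{20K}$. Lemma 6 then gives $u=\xi(\ell(x)+o(1))$.

The check in item 2 ensures that $|u|=O(K^{-3K})$ throughout item 3. By (8), the $J$ flips add a total error $o(\xi)$. So $u/\xi$ follows (7), for some choice of signs, with error $o(1)$. The final check shows that the defect at $x$ is at most $1/2+o(1)$.

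This holds for every test with the same $x$. By Lemma 4 the formula is satisfiable, which proves (ii).

#### Step 6: A satisfying assignment gives an exact fit

Fix an integer point $X$ as in Lemma 4. For each test, fix signs in (7) that give $r_J=0$. For every $e\in[-\delta,\delta]^m$ we construct a superposition $F_e$ that fits the ordinates $y_j+e_j$ in the ideal model.

Use (W) to choose $H$ with content $X$ passing through the first three perturbed samples. Then choose the terms of the gates from left to right, with positive slopes, treating the terms of earlier gates as having reached their limits.

The error estimates of Step 5 apply to this construction. By (W), the quantity (11) is at most $2^{O(K)}K^{-K}=o(1)$, so all multiplications meet their requirements. In item 3 the register follows (7) with the chosen signs. Both checks then hold with margin at least $\xi/4$.

For every gate except a mirrored fold, Lemma 3 determines the terms continuously from the input and the ordinates. Indeed, (4) gives $V$ close to its unperturbed value, and $V>y_3$ follows from $U<y_1$.

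For a mirrored fold we must solve $q_e(w)=v$, where $q_e$ is within $O(\delta)$ of $q$ in $C^2$ near $w_*$. The value $r_{j-1}$ before the flip is a nonzero integer, so the register there has modulus at least $\xi/2$. Thus $v-q(w_*)$ is at least a constant times $\xi^2$, which far exceeds $K^{O(1)}\delta$. There is one simple root on each side of $w_*$, and both depend continuously on $e$. We take the root that gives the chosen sign.

The resulting $F_e$ is continuous in $e$, and its amplitudes lie in $(0,A)$. Each term constructed for a site serves that site. By Lemma 5,
$$|F_e(t_j)-y_j-e_j|\le K^{O(1)}\zeta^2\le\delta .$$
The continuous map $e\mapsto\big(e_j+y_j-F_e(t_j)\big)_j$ therefore sends the cube $[-\delta,\delta]^m$ into itself. By Brouwer's theorem it has a fixed point, and there $F_e(t_j)=y_j$ for all $j$. This proves (i). ∎

### Corollary 1 proof

NP-hardness is immediate from Theorem 2. Now take $\varepsilon=\delta/(2m)$. In case (i), a solution of (2) has error at most $\varepsilon$. In case (ii), every admissible superposition has error greater than $2\varepsilon$. Running a fitting algorithm for its allotted time and checking its output therefore decides satisfiability.

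In these instances $N=K^{O(1)}$ and $B=\Theta(K\log K)$. Both excluded running times are then $2^{o(K^2)}$, contrary to ETH. ∎

### Theorem 3 proof

We use the following inequality [15]. If $P$ is a constant plus $k$ real exponentials with real coefficients and $\alpha<t<\beta$, then
$$|P'(t)|\le\frac{2k}{\min(t-\alpha,\beta-t)}\max_{[\alpha,\beta]}|P|.\tag{12}$$

#### The instance

Take a Subset Sum instance of length at most $K$, with $K$ large. As in Lemma 4, turn it into one test with constant $\ell$. Use no memory. After the sample $(0,0)$, lay out consecutive slots that add $\xi\ell$, perform item 3 of the program, and check that $|u|<\xi/2$. Let $n$ be the number of sites, and put
$$Y=1000n,\qquad M=4Y,\qquad R=8^nM/\delta,\qquad\zeta=R^{-2n-4}.$$
All these numbers have polynomially many digits, and all ordinates lie in $[0,Y]$.

Steps 5 and 6 give two facts. First, a fit within $\delta$ with amplitudes $K^{O(1)}$ implies that the instance is solvable. Second, a solvable instance has a fit $F_0$, obtained with $e=0$, whose error is at most $K^{O(1)}\zeta^2$ and which satisfies $0\le F_0\le Y$. The asymptotes of its terms stay at distance $\Omega(\xi)$ from their ordinates, so its slopes are at most $K^{O(1)}\zeta^{-8}$.

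Define a continuous piecewise linear $g$ on $[-1,1]$, an interval that can be translated to $[0,2]$. Let $g=0$ outside the $\zeta^{10}$-neighbourhoods of the $t_j$. In the neighbourhood of $t_j$, let $g$ stay in $[y_j-Y,y_j+Y]$ and attain both endpoints on each side of $t_j$. Put $\varepsilon_0=Y+\delta/2$. For a solvable instance, $|F_0-g|\le\varepsilon_0$ everywhere.

Conversely, let $F$ have $n$ terms with arbitrary parameters and satisfy $|F-g|\le\varepsilon_0$. Then $|F|\le M$ on $[-1,1]$. By continuity, on each side of each $t_j$ and within $\zeta^{10}$ of it, there is a point where
$$|F-y_j|\le\delta/2.\tag{13}$$
We show that the amplitudes of $F$ are at most $6M$.

#### Separating the scales

Fix a site with centre $\tau$ and spacing $h$. For each term, let $\varrho$ be the larger of its width and the distance from its centre to $\tau$, with $\varrho=\infty$ for a constant term. Among the $n+1$ values $r=hR^2,hR^4,\dots,hR^{2n+2}$, choose one for which no $\varrho$ lies in $(r/R,rR)$. Call the terms with $\varrho\le r/R$ *local* to the site.

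Write $F=S+\Phi$, where $S$ is the sum of the local terms, shifted by a constant so that $S(-\infty)=0$. Let $\Sigma$ be the oscillation of $S$ on $\mathbb R$.

We first bound the oscillation of $\Phi$. On the interval $|t-\tau|\le rR/2$, the argument $z_i$ of each nonlocal term either keeps its sign or has modulus at most 1. Using $\sigma(-z)=1-\sigma(z)$, arrange that all $z_i\le1$ there. Then $\Pi=\prod(1+e^{z_i})$ lies in $[1,4^n]$. Both $\Pi$ and $\Phi\Pi$ are sums of at most $2^n$ real exponentials, and $|\Phi|\le M+\Sigma$ on the interval. Applying (12) to both gives
$$\operatorname{osc}_{[\tau-r,\tau+r]}\Phi\le32\cdot8^n(M+\Sigma)/R=32\,\delta\,(1+\Sigma/M).\tag{14}$$

We next bound the tails of $S$. Write the local terms with positive slopes, and now form $\Pi=\prod(1+e^{z_i})$ from them. Then $1\le\Pi\le2^n$ for $t\le\tau-r/2$. The function $P=S\Pi$ is a sum of at most $2^n$ exponentials, all with exponents $\lambda\ge R/r$.

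Let $\mathcal T$ be the forward shift by $d=r/2^{n+1}$. The operator $\prod_\lambda(1-e^{-\lambda d}\mathcal T)$ annihilates $P$. Expanding it shows that, for $t\le\tau-r$,
$$|S(t)|\le|P(t)|\le\Big[(1+e^{-R/2^{n+1}})^{2^n}-1\Big]2^n\Sigma\le4\,\delta\,\Sigma/M.\tag{15}$$
The same bound holds for $|S(t)-S(+\infty)|$ when $t\ge\tau+r$.

Since $S=F-\Phi$, these estimates give $\Sigma\le2M+O(\delta)(1+\Sigma/M)$. Hence $\Sigma\le3M$, and the right sides of (14) and (15) are $O(\delta)$.

#### Counting the terms

By (13), $F$ oscillates by more than 1 on each site. By (14), each site therefore has a local term. Local terms of different gates are distinct, because their centres lie in different slots.

In a fold or its mirror image, every term local to the narrow site is also local to the main site. The main site has at least one more local term. Otherwise (15) for the narrow site and (14) for the main site would make $F$ constant up to $O(\delta)$ on the main site.

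There are $n$ sites and $n$ terms, so each gate has exactly as many local terms as sites. A single local term has amplitude of modulus $\Sigma\le3M$. The wide term of a fold is, up to a constant, the difference of two sums with oscillation at most $3M$. All amplitudes are therefore at most $6M=K^{O(1)}$ in modulus.

Lemma 5 now applies with $H=0$. Near each $t_j$, the function $F$ is within $K^{O(1)}\zeta^2$ of a monotone function. Since (13) holds on both sides of $t_j$, we get $|F(t_j)-y_j|\le\delta$. By the first fact above, the Subset Sum instance is solvable. ∎

### Corollary 2 proof

Rescale the interval to $[0,1]$. For admissible $F$, the function $(F-g)^2$ has total variation $O((nA+V_0)^2)$. Its integral and its average over $m$ equally spaced points therefore differ by $O((nA+V_0)^2/m)$. For a suitable $m=O((nA+V_0)^2/\varepsilon^2)$, the two root mean square errors differ by at most $\varepsilon/8$, uniformly in $F$. Evaluate $g$ at these points to within $\varepsilon/8$, and apply Theorem 1 with tolerance $\varepsilon/2$. ∎

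### Corollary 3 proof

Let $\varepsilon'$ be a small constant multiple of $\varepsilon/k$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $m=O(\varepsilon'^{-2})$ samples is uniformly within $\varepsilon'$ of the true one with probability at least $0.9$.

Apply Theorem 1 and Remark 2 to the points $(t_j,j/m)$. Use the maximum norm, $n=k$, $A=1$, tolerance $\varepsilon'$, and the Gaussian distribution function as $f$. The result is the distribution function of a mixture of at most $k$ Gaussians. By monotonicity it is within $O(\varepsilon')$ of the true one on all of $\mathbb R$.

A linear combination of $r$ Gaussian densities changes sign at most $2r-2$ times. This is proved in [16] for distinct variances, and the general case follows by perturbation. The difference of the two mixture densities thus has constant sign on each of $O(k)$ intervals. Their total variation distance is $O(k\varepsilon')\le\varepsilon$. ∎
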